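\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\tOMD}{\textsc{OMD}}
\newcommand{\tErr}{\textsc{Error}}
\newcommand{\tProbe}{\textsc{Probing}}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\mix}{mix}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Rate-Optimal Regret for Adversarial Sparse Linear MDPs\\ in Polynomial Time}
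\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear MDPs with unknown dynamics, adversarial costs and bandit feedback, in the regime where the number of features $d$ may far exceed the number of episodes $K$. The dynamics depend on a few unknown features, and every cost vector has bounded $\ell_1$ norm. We give a polynomial time policy optimization algorithm with regret $\tO(K^{3/4})$, where the dependence on $d$ is only polylogarithmic. It needs no simulator, optimization oracle or exploratory assumption. Earlier polynomial time algorithms for adversarial linear MDPs have regret bounds polynomial in $d$, which are vacuous in this regime. We also prove that the exponent $3/4$ is optimal, even if the dynamics are known and each cost vector has a single nonzero entry.
\end{abstract}

\section{Introduction}

An agent that learns by reinforcement in a large environment has to generalize between states, and it usually does so through features of the states and actions. Which features matter is seldom known beforehand, so it is natural to supply a great many and let the learner find the relevant ones. In supervised learning this is cheap,because the Lasso pays only logarithmically for irrelevant features. A reinforcement learner faces two more obstacles. It has to collect its own data, and its costs may drift or be set by other parties.

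The standard model for these questions is the linear Markov decision process (MDP) of \citet{jin2020}. For adversarial costs, bandit feedback and unknown dynamics, \citet{luo2021} proved the first sublinear regret bound, $\tO(K^{14/15})$. \citet{sherman2023} improved it to $\tO(K^{6/7})$, and \citet{liu2024} to $\tO(K^{3/4})$. Polynomial time algorithms with $\tO(\sqrt K)$ regret were found recently \citep{liu2026,kulkarni2026}; see also \citet{levy2026}. All of these bounds carry a polynomial in the dimension $d$. That of \citet{kulkarni2026}, for example, is $\tO(d^3H^4\sqrt K)$ for horizon $H$. For \emph{fixed} costs, \citet{golowich2024} showed that a sparse linear MDP can be learned in polynomial time from a number of episodes polylogarithmic in $d$.

This paper asks whether an efficient learner can ignore irrelevant features when the costs are adversarial, and what regret it must then pay. The usual tool, a nearly unbiased estimate of each cost or action-value function, is of no help here. Already for features uniform on $\{\pm1\}^d$, the inverse covariance estimator has second moment of order $d$, however sparse the costs are.

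\paragraph{Contributions.}
Suppose that there are $A$ actions, that the transitions at each step depend on $r$ unknown features, and that the parameters have $\ell_1$ norm at most $B$. We give an algorithm that runs in polynomial time and has expected regret
\[
 \poly(A,B,H,r,\log (dK))\cdot K^{3/4}
\]
against an oblivious adversary (Theorem~\ref{thm:main}). The costs may involve different features in every episode. To our knowledge, no polynomial time algorithm with sublinear regret and polylogarithmic dependence on $d$ was known for this problem. The rate also appears to be new for polynomial time algorithms with fixed costs.

We complement this with a lower bound of $K^{3/4}/6$ for $d\ge 2\sqrt K+1$, which holds for every algorithm (Theorem~\ref{thm:lower}). Together the two results determine the minimax dependence on $K$ in high dimension, up to logarithms. They do not determine the dependence on $A,B,H,r$: our polynomial has a large degree, which we have not tried to reduce.

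\paragraph{Overview of techniques.}
We start from the template of \citet{sherman2023}, in which a policy is held fixed for a block of episodes and then updated by mirror descent at every state. We use about $\sqrt K$ blocks of $\sqrt K$ episodes. A block is then far too short for the Lasso to learn its $Q$ function to accuracy $K^{-1/4}$, and we do not try. Instead, mirror descent is fed \emph{a single signed feature} per block, chosen to point against the error accumulated so far. Each such proxy may be completely wrong, but the \emph{sum} of the errors stays small, and only the sum enters the regret. The selection rule is in the spirit of approachability \citep{blackwell1956} and herding \citep{welling2009}. The accumulated error is not observable, so we estimate its correlation with each feature from all past samples. The resulting adaptivity is controlled by a description length argument \citep[cf.][]{dwork2015}.

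Exploring with a fixed distribution would be too expensive for a $K^{3/4}$ bound. We therefore explore at several levels, each of which stops using an action once the action has accumulated too much proxy cost. Exploration within a level only ever discards trajectories, so old samples remain usable without knowledge of any occupancy measure. When the comparator uses discarded actions we gain negative regret, which pays for our poorer knowledge of them; a similar cancellation is used by \citet{agarwal2017}.

Two facts about policy covers complete the argument. First, a cover that misses probability $\zeta$ can be computed from $\tO(\zeta^{-3})$ episodes. Second, as actions are discarded, a cover can become obsolete only polylogarithmically many times in $K$.

\subsection{Additional Related Work}

\paragraph{Sparse and low-rank MDPs.}
\citet{hao2021} introduced online learning in sparse linear MDPs. They obtain sublinear regret given a policy with well conditioned features, and show that a polynomial dependence on $A$ or $d$ is otherwise unavoidable. For fixed sparse costs, $\sqrt K$ regret is attainable if computation is ignored \citep{xie2023}. The closest work to ours is that of \citet{golowich2024}, which gives a polynomial sample complexity bound for fixed costs and also allows non-sparse dynamics of bounded $\ell_1$ norm. We borrow from it, and from \citet{mhammedi2023}, the analysis of covers through truncated occupancy measures. \citet{liu2024b} treat adversarial costs in low-rank MDPs with unknown features. Their algorithms search over a class of representations, which here would consist of $\binom dr$ supports.

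\paragraph{Contextual bandits.}
Our model includes contextual bandits with i.i.d.\ contexts and adversarial costs. Efficient algorithms for that problem rely on inverse covariance estimates \citep{neu2020} or on a cost-sensitive classification oracle \citep{rakhlin2016}. When the mean cost is fixed, regression suffices and gives $K^{3/4}$ rates for norm-bounded linear classes \citep{abe1999,foster2020}. Our lower bound adapts a construction of the kind used by \citet{abe1999}.

\section{Problem Setup}

\paragraph{Episodic MDPs.}
We have a measurable state space $\cS$, a set $\cA$ of $A\ge2$ actions, a horizon $H$, an initial state $s_1$ and transition kernels $P_1,\dots,P_{H-1}$. We write $x=(s,a)\in\cX=\cS\times\cA$. A Markov policy $\pi$ draws $a_h\sim\pi_h(\cdot|s_h)$. By a \emph{policy} we mean a finite mixture of Markov policies, whose component is drawn at the start of the episode. The policy $\pi|_t$ follows $\pi$ before step $t$ and acts uniformly from step $t$ on.

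\paragraph{Sparse linear MDPs with adversarial costs.}
Before the interaction, an adversary fixes cost functions $\ell_h^k:\cX\to[-1,1]$ for $k\in[K]$ and $h\in[H]$. In episode $k$ the learner generates a trajectory $x_1^k,\dots,x_H^k$ and sees only the costs $\ell_h^k(x_h^k)$ along it.

\begin{assumption}\label{asm}
The learner knows a feature map $\phi:\cX\to[-1,1]^d$ and numbers $r,B\ge1$. For each $h<H$ there are an unknown set $S_h\subseteq[d]$ of size at most $r$ and unknown signed measures $\psi_h=(\psi_{h,1},\dots,\psi_{h,d})$, with $\psi_{h,i}=0$ for $i\notin S_h$, such that
\[
 P_h(\cdot|x)=\phi(x)^\top\psi_h(\cdot),\qquad
 \Big\|\int f\,\mathrm d\psi_h\Big\|_1\le B\|f\|_\infty\ \text{ for all bounded measurable }f.
\]
The costs are $\ell_h^k(x)=\phi(x)^\top c_h^k$ with $\|c_h^k\|_1\le B$.
\end{assumption}

\paragraph{Learning objective.}
Let $V_h^{k,\pi}$ and $Q_h^{k,\pi}$ be the value and action-value functions of a Markov policy $\pi$ under the costs of episode $k$. We bound the expectation of
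\[
 \Reg=\sum_{k=1}^K\sum_{h=1}^H\ell_h^k(x_h^k)-\sum_{k=1}^KV_1^{k,\pi^\star}(s_1),
\]
where $\pi^\star$ is the Markov policy that minimizes the second sum. It does not depend on the learner's randomness.

\paragraph{Additional notation and definitions.}
We write $\mu(f)=\int f\,\mathrm d\mu$, and $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle_\mu$ refer to $L_2(\mu)$. The symbol $\poly$ stands for a fixed polynomial in $A,B,H,r,\log(dK)$. The \emph{Lasso} is least squares over $\{\phi^\top v:\|v\|_1\le B\}$. A vector $z$ is \emph{$\lambda$-new} with respect to $z_1,\dots,z_l$ if $z^\top\Lambda^{-1}z>1$, where $\Lambda=\lambda\,\mathrm{Id}+\sum_{i\le l}z_iz_i^\top$.

A \emph{restriction} is a sequence $Z=(Z_1,\dots,Z_H)$ of measurable subsets of $\cX$. The occupancy measure of $\pi$ within $Z$ is given by
\[
 d_h^{\pi,Z}(f)=\E_\pi\big[f(s_h)\,\one\{x_t\in Z_t\text{ for all }t<h\}\big].
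\]
\begin{definition}
A policy $\rho$ is a \emph{$(C,\zeta)$-cover} for $Z$ if $d_h^{\pi,Z}(f)\le C\big(d_h^{\rho,Z}(f)+\zeta\big)$ for all policies $\pi$, all $h$ and all measurable $f:\cS\to[0,1]$.
\end{definition}

\section{Algorithm and Main Result}

Algorithm~\ref{alg:main} performs Policy Optimization with Greedy Feature Selection. In each block it (1) computes any covers that are due; (2) picks a proxy for the $Q$ function at each step; (3) plays the current policy, interspersed with exploratory probes; and (4) takes a projected gradient step on the proxies.

\paragraph{Blocks and scores.}
Let $J$ be the smallest power of $4$ with $J\ge\max\{4,\sqrt K\}$. There are $J$ blocks of $J$ episodes each. Episodes spent on covers are inserted between blocks on a predetermined schedule, and the run is cut off after $K$ episodes. Block $j$ has a Markov policy $\pi^j$ and proxies
\[
 \tQ_h^j\in\cG=\{\pm\phi_1,\dots,\pm\phi_d\}.
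\]
For $g:\cX\to\R$ we define its advantage, and with it the \emph{score} of a state-action pair:
\[
 \adv_h^jg(s,a)=g(s,a)-\langle\pi_h^j(\cdot|s),g(s,\cdot)\rangle,\qquad
 G_h^j=\sum_{i=1}^j\adv_h^i\tQ_h^i,\qquad G_h^0=0 .
\]
A \emph{level} is a number $\Gamma\in\{\sqrt J,2\sqrt J,4\sqrt J,\dots,2J\}$. In block $j$, level $\Gamma$ may use the pairs in
\[
 Z_h^{\Gamma,j}=\{x:\ G_h^i(x)\le\Gamma\text{ for all }i<j\}.
\]
These restrictions shrink as $j$ grows.

\paragraph{Threads and probes.}
A \emph{thread} $\theta=(\Gamma,I)$ consists of a level and a dyadic interval $I\subseteq[J]$ with $|I|\ge\sqrt J$. It is active in the blocks $j\in I$. Every block has the same number $L=O(\log^2J)$ of active threads, so $\sum_\theta|I|=LJ$. A thread has a weight and a sampling probability,
\[
 w_\theta=\frac{\sqrt J}{\Gamma},\qquad p_\theta=\frac{w_\theta|I|}{LJ},
\]
and an exploration policy $\rho^\theta$ that is computed when the thread starts and never changes.

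A \emph{probe} of $\theta$ is a tuple $\omega=(h,x_1,\dots,x_h,e)$ with the following law $\mu_\theta$. The step $h$ is uniform in $[H]$, and $x_1,\dots,x_h$ are generated by $\rho^\theta|_h$. Independently, the \emph{deadline} $e$ is the last block of $I$ with probability $1/2$, and is uniform in $I$ otherwise. The probe is \emph{alive} in block $j$ if
\[
 \chi_j^\theta(\omega)=\one\big\{j\in I,\ j\le e,\ \text{and }x_t\in Z_t^{\Gamma,j}\text{ for all }t\le h\big\}
\]
equals one. The blocks in which a probe is alive form an initial segment of $I$.

\begin{algorithm}[ht]
\caption{PO-GFS}\label{alg:main}
\begin{algorithmic}
\STATE Let $\pi^1$ be uniform and let the record sets $\mathcal D_1,\dots,\mathcal D_H$ be empty.
\FOR{$j=1,\dots,J$}
\STATE For each thread $\theta=(\Gamma,I)$ that starts at $j$, set $\rho^\theta\gets\textsc{Cover}(Z^{\Gamma,j},\sqrt J/|I|)$.
\STATE For each $h$, select
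\begin{equation}\label{eq:select}
 \tQ_h^j\in\argmin_{g\in\cG}\sum_{(\theta,\omega,y)\in\mathcal D_h}\frac{\chi_j^\theta(\omega)}{|I|}\;y\,\adv_h^jg(x_h).
\end{equation}
\FOR{each of the $J$ episodes of the block}
\STATE Draw each active thread $\theta$ with probability $p_\theta$, and none with the remaining probability.
\STATE If $\theta$ was drawn, run $\textsc{Probe}(\theta,j)$. If no thread was drawn, play $\pi^j$.
\ENDFOR
\STATE Let $\pi_h^{j+1}(\cdot|s)$ be the Euclidean projection of $\pi_h^j(\cdot|s)-\tQ_h^j(s,\cdot)/\sqrt{AJ}$ onto the simplex.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asm}, Algorithm~\ref{alg:main} satisfies
\[
 \E[\Reg]\le\poly(A,B,H,r,\log(dK))\cdot K^{3/4}.
\]
It uses a number of arithmetic operations and feature evaluations polynomial in $A,B,H,r,d,K$.
\end{theorem}

\subsection{Measuring the error of the proxies}

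Algorithm~\ref{alg:probe} generates a probe online and abandons it before playing any pair that its level forbids. If the probe is alive, the algorithm records an unbiased observation of the difference between the proxy advantage and the rescaled true advantage at $x_h$.

\begin{algorithm}[ht]
\caption{$\textsc{Probe}(\theta,j)$, run in episode $k$}\label{alg:probe}
\begin{algorithmic}
\STATE Draw the step $h$ and the deadline $e$. If $e<j$, play $\pi^j$ and return.
\FOR{$t=1,\dots,h$}
\STATE Observe $s_t$ and propose an action $a_t$ according to $\rho^\theta|_h$.
\STATE If $(s_t,a_t)\notin Z_t^{\Gamma,j}$, drop the proposal, finish the episode with $\pi^j$ and return.
\STATE If $t<h$, play $a_t$.
\ENDFOR
\STATE Draw a uniform sign $\sigma$. If $\sigma=1$ play $a_h$, and otherwise play an action from $\pi_h^j(\cdot|s_h)$.
\STATE Finish the episode with $\pi^j$. Let $Y$ be the total cost incurred in steps $h,\dots,H$.
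\STATE Add $(\theta,\omega,y)$ to $\mathcal D_h$, where $y=\adv_h^j\tQ_h^j(s_h,a_h)-2\sigma Y/(BH)$.
\end{algorithmic}
\end{algorithm}

\subsection{Computing policy covers}\label{sec:cover}

The procedure $\textsc{Cover}(Z,\zeta)$ ignores the costs. It treats a trajectory as terminated once it plays a pair outside $Z$. The features of that pair, and all features and test functions at later steps, are set to zero. If $H\le2$, it returns the uniform policy. Otherwise it calls Algorithm~\ref{alg:refine} twice: first to pass from the uniform policy, which is a $(1,1)$-cover, to accuracy $\sqrt\zeta$, and then from $\sqrt\zeta$ to $\zeta$. The parameters $T,n,\varepsilon$ are specified in Appendix~\ref{app:cover}.

Each round learns a few features that describe the next two transitions. The bonus of a pair is the number of samples one has to draw before its learned features stop being new, a waiting time reminiscent of geometric resampling \citep{neu2016}. The bonus is then maximized by policy search by dynamic programming \citep{bagnell2003}.

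\begin{algorithm}[ht]
\caption{$\textsc{Refine}$, given a $(C',\zeta')$-cover $\rho'$ and a target $\zeta\le\zeta'$}\label{alg:refine}
\begin{algorithmic}
\STATE Set $\Pi=(\rho')$ and $m=\lceil1/\zeta\rceil$. Let $\mix(\Pi)$ be the uniform mixture of $\pi|_t$ over $\pi\in\Pi$, $t\in[H]$.
\FOR{$T$ rounds}
\STATE $\rho\gets\mix(\Pi)$
\FOR{$h=1,\dots,H-2$}
\STATE \emph{Features.} Run $\rho|_h$ for $n$ episodes. For $i\in[d]$, let $\hat g_i$ be the Lasso fit of $\phi_i(x_{h+1})$ on $x_h$. Scan $i=1,\dots,d$, and keep $\hat g_i$ if it is $20\varepsilon^2$-new with respect to those kept so far, in the empirical $L_2$ inner product. Let $\varphi(x)$ be the vector of kept functions.
\STATE \emph{Bonus.} Draw $m$ more step $h$ pairs $x^1,\dots,x^m$ from $\rho|_h$. Let $W(x)$ be the least $l\in\{0,\dots,m-1\}$ such that $\varphi(x)$ is not $(\zeta/B)^2$-new with respect to $\varphi(x^1),\dots,\varphi(x^l)$, or $m$ if there is none. Set $b=W/m$.
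\STATE \emph{Planning.} Let $\hat\pi_h$ maximize $b$. For $t=h-1,\dots,1$, let $\pi^{h,t}$ follow $\rho$ before step $t$, act uniformly at $t$ and follow $\hat\pi$ up to $h$. Run it for $n$ episodes, let $\hat q_t$ be the Lasso fit of $b(x_h)$ on $x_t$, and let $\hat\pi_t$ maximize $\hat q_t$. Set $\pi^{h,0}=\hat\pi$. All these policies act uniformly after step $h$.
\ENDFOR
\STATE Append to $\Pi$ the uniform mixture of the policies $\pi^{h,t}$, $0\le t<h\le H-2$.
\ENDFOR
\RETURN $\mix(\Pi)$
\end{algorithmic}
\end{algorithm}

\section{The Lower Bound}

The exponent in Theorem~\ref{thm:main} cannot be improved by more computation or by knowledge of the dynamics.

\begin{theorem}\label{thm:lower}
Let $d\ge2\sqrt K+1$, $A=H=2$ and $r=B=1$. There are features and known dynamics with the following property. For every algorithm, there is a cost sequence satisfying Assumption~\ref{asm}, in which every $c_h^k$ has at most one nonzero entry, such that $\E[\Reg]\ge K^{3/4}/6$.
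\end{theorem}

The proof uses the adversary's freedom to move the support of the costs. It does not apply if all cost vectors are promised to share one small support.

\section{Analysis Overview}

For the analysis we let the algorithm complete all $J$ blocks, with zero costs after episode $K$. This does not change the regret. Define the rescaled average $Q$ function of block $j$ and the error of its proxy by
\[
 Q_h^j=\frac1{BHJ}\sum_{k\in\text{block }j}Q_h^{k,\pi^j},\qquad
 \Delta_h^j=\adv_h^j\big(\tQ_h^j-Q_h^j\big).
\]
Let $K_0$ be the number of episodes spent on covers. Let $\tProbe$ be the sum, over the episodes $k$ of all blocks $j$, of the conditional expected cost of the episode minus $V_1^{k,\pi^j}(s_1)$, divided by $BHJ$. The performance difference identity \eqref{eq:pdl} gives
\begin{equation}\label{eq:decomp}
 \E[\Reg]\le2HK_0+BHJ\;\E\Bigg[
 \underbrace{-\E_{\pi^\star}\sum_{h}G_h^J(x_h)}_{\tOMD}
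 +\underbrace{\E_{\pi^\star}\sum_{h}\sum_{j}\Delta_h^j(x_h)}_{\tErr}
 +\tProbe\Bigg].
\end{equation}
Here $\E_{\pi^\star}$ averages over a fresh trajectory of $\pi^\star$, with the run of the algorithm held fixed. Since $J^{3/2}=O(K^{3/4})$, we need the bracket to be at most $\poly\cdot\sqrt J$ in expectation. The lemmas below are proved in Appendices~\ref{app:terms} and~\ref{app:cover}.

\paragraph{Bounding the accumulated errors.}
The central quantity is the error that a probe accumulates while it is alive:
\[
 R^\theta(\omega)=\sum_{j\in I}\chi_j^\theta(\omega)\,\Delta_h^j(x_h),\qquad
 \Phi=\sum_\theta w_\theta\|R^\theta\|_{\mu_\theta}^2 .
\]
A priori $\Phi$ could be of order $J^2$. The rule \eqref{eq:select} makes the errors cancel as if they were independent noise.

\begin{lemma}\label{lem:potential}
$\E[\Phi]\le1600\,L^2HJ\log(2d)$.
\end{lemma}

\paragraph{Covering the comparator.}
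To use Lemma~\ref{lem:potential}, the probes have to cover $\pi^\star$. The next lemma provides this when a thread starts. The one after it shows that the property persists, although the restrictions keep shrinking.

\begin{lemma}\label{lem:cover}
There is $C=\poly$ such that for every restriction $Z$ and every $\zeta\in[J^{-1/2},1]$, $\textsc{Cover}(Z,\zeta)$ returns a $(C,\zeta)$-cover for $Z$ with probability at least $1-J^{-2}$. It uses a predetermined number of episodes, at most $\poly\cdot\zeta^{-3}$.
\end{lemma}

\begin{lemma}\label{lem:stable}
Let $Z^1\supseteq\dots\supseteq Z^J$ be restrictions and let $C\ge1$. Then $[J]$ can be partitioned into at most $N_0=O(A^2C^2H^3r^2\log(ABrJ))$ intervals with the following property. If $i\le j$ lie in the same interval and $\zeta\ge1/J$, then every $(C,\zeta)$-cover for $Z^i$ is a $(3C,\zeta)$-cover for $Z^j$.
\end{lemma}

The learner does not know this partition. That is why it runs threads on all dyadic intervals, as is done in strongly adaptive online learning \citep{daniely2015}.

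\paragraph{Bounding the OMD and error terms.}
For a trajectory $(x_1,\dots,x_H)$, let $\Gamma^\star$ be the smallest level such that $G_h^j(x_h)\le\Gamma^\star$ for all $h$ and $j$. It exists because $|G_h^j|\le2J$. Trajectories of a high level are probed rarely, but the learner has negative regret against them.

\begin{lemma}\label{lem:omd}
$\tOMD\le3H\sqrt{AJ}-\frac12\E_{\pi^\star}[\Gamma^\star]$.
\end{lemma}

\begin{lemma}\label{lem:error}
Let $N=2N_0\log_2J$. If all calls to $\textsc{Cover}$ succeed, then
\[
 \tErr\le\tfrac12\E_{\pi^\star}[\Gamma^\star]+3ACH^3N\,\Phi/\sqrt J+16CHLN\sqrt J .
\]
\end{lemma}

\paragraph{Bounding the probing term.}
A thread of level $\Gamma$ plays only pairs of score at most $\Gamma$, and it is sampled with probability proportional to $1/\Gamma$.

\begin{lemma}\label{lem:probe}
$\tProbe\le4H\sqrt{AJ}+AH\sqrt\Phi$.
\end{lemma}

\paragraph{Concluding the proof.}
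The two terms involving $\Gamma^\star$ cancel. By Lemma~\ref{lem:potential}, all remaining terms are at most $\poly\cdot\sqrt J$ in expectation, and by Lemma~\ref{lem:cover} the covers take $\poly\cdot J^{3/2}$ episodes. Appendix~\ref{app:thm} gives the details.

\appendix

\section{Analysis Preliminaries}

For any Markov policy $\pi$ and any way of choosing actions, possibly history dependent, telescoping gives the performance difference identity \citep{kakade2002}
\begin{equation}\label{eq:pdl}
 \E\sum_h\ell_h^k(x_h)-V_1^{k,\pi}(s_1)=\E\sum_h\big(Q_h^{k,\pi}(x_h)-V_h^{k,\pi}(s_h)\big).
\end{equation}

By Assumption~\ref{asm}, $Q_h^{k,\pi}=\phi^\top\big(c_h^k+\int V_{h+1}^{k,\pi}\,\mathrm d\psi_h\big)$, where the integral is omitted for $h=H$. This coefficient vector has $\ell_1$ norm at most $BH$. Hence
\begin{equation}\label{eq:bounds}
 Q_h^j\in\operatorname{conv}\cG,\qquad|\adv_h^j\tQ_h^j|\le2,\qquad|\Delta_h^j|\le4,\qquad|y|\le4\ \text{ for every record}.
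\end{equation}

Projected gradient descent with a constant step size $\eta$ has low regret on every interval \citep{zinkevich2003}. The simplex has squared diameter $2$ and $\|\tQ_h^l(s,\cdot)\|_2^2\le A$, so the regret against any action on any interval is at most $1/\eta+\eta AJ/2$. With $\eta=1/\sqrt{AJ}$, this says that scores hardly ever decrease:
\begin{equation}\label{eq:ogd}
 G_h^j(x)\ge G_h^i(x)-2\sqrt{AJ}\qquad\text{for all }x,h\text{ and }0\le i\le j\le J .
\end{equation}

\section{Theorem Proofs}\label{app:thm}

\subsection{Theorem~\ref{thm:main} proof}

By Lemma~\ref{lem:cover} and $\sum_\theta|I|=LJ$,
\[
 K_0\le\poly\cdot\sum_\theta\big(|I|/\sqrt J\big)^3\le\poly\cdot LJ^{3/2}.
\]
There are at most $L\sqrt J$ threads, so some call to \textsc{Cover} fails with probability at most $LJ^{-3/2}$. On that event we use the trivial bound $\tErr\le4HJ$. Lemmas~\ref{lem:omd}, \ref{lem:error} and~\ref{lem:probe} then give
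\[
 \E[\tOMD+\tErr+\tProbe]\le7H\sqrt{AJ}+\frac{3ACH^3N}{\sqrt J}\,\E[\Phi]+16CHLN\sqrt J+AH\sqrt{\E[\Phi]}+4HL .
\]
By Lemma~\ref{lem:potential} this is at most $\poly\cdot\sqrt J$. Substituting in \eqref{eq:decomp} and using $J\le4\sqrt K$ proves the regret bound.

For the running time, note that at any given state the policies $\pi_h^j(\cdot|s)$ and the scores, and hence membership in $Z^{\Gamma,j}$, are obtained by replaying at most $J$ simplex projections. The rule \eqref{eq:select} compares $2d$ sums over at most $J^2$ records. Algorithm~\ref{alg:refine} solves polynomially many linear systems and convex quadratic programs. Its mixtures are nested to polynomial depth and are executed by sampling one branch at each depth. \qed

\subsection{Theorem~\ref{thm:lower} proof}

Let $m$ be a power of two with $\sqrt K\le m<2\sqrt K$, and let $U\in\{\pm1\}^{m\times m}$ be a Hadamard matrix with rows $U_i$. The states are $s_1$ and $1,\dots,m$, and the actions are $\pm1$. Set $\phi(s_1,a)=(1,0)$ and $\phi(i,a)=(1,aU_i)$ in $\R\times\R^m$, padded with zeros. The second state is uniform in $[m]$, so the dynamics use only the constant feature. The first step has no cost.

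Let $\gamma=K^{-1/4}/3$ and draw $\sigma\in\{\pm1\}^m$ uniformly. The vector $\bar c=\gamma U^\top\sigma/m$ has $\|\bar c\|_2=\gamma$, so $\|\bar c\|_1\le\gamma\sqrt m\le1$. It is therefore the mean of a distribution on the signed coordinate vectors of $\R^m$. Draw the vectors $c_2^k$ independently from this distribution, placed on the $m$ Hadamard coordinates. The cost of $(i,a)$ is then $\pm1$, with mean $\gamma a\sigma_i$.

Flipping $\sigma_i$ changes the law of the feedback only on visits to $i$. Each visit contributes KL divergence $\gamma\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2$, so the divergence between the two laws of any history is at most $3\gamma^2K/m\le1/3$. By Pinsker's inequality their total variation distance is below $1/2$. The current state is independent of the history, so in every episode the learner plays $a=\sigma_i$ with probability at least $1/4$. Doing so costs $2\gamma$ more in expectation than the policy $i\mapsto-\sigma_i$. The regret averaged over cost sequences is thus at least $\gamma K/2=K^{3/4}/6$, and some sequence attains the average. \qed

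\section{Regret Terms Proofs}\label{app:terms}

\subsection{Accumulated errors}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Fix a thread $\theta=(\Gamma,I)$ and drop it from the notation where possible. View $\Delta^j$ as the function $\omega\mapsto\Delta_h^j(x_h)$ on probes. For $i\in I$ let $F_i=\sum_{j>i}\chi_j\Delta^j$. Expanding the square and using \eqref{eq:bounds},
\begin{equation}\label{eq:expand}
 w\|R\|_\mu^2\le16|I|+2\Sigma_\theta,\qquad\text{where }\ \Sigma_\theta=w\sum_{i\in I}\langle\chi_i\Delta^i,F_i\rangle_\mu .
\end{equation}

\emph{The empirical cross terms are nonpositive.} For an episode $k$ of block $i\in I$, let $X_k=(L/|I|)\,yF_i(\omega)$ if the episode produces a record $(\theta,\omega,y)$ for this thread, and $X_k=0$ otherwise. Put $\widehat\Sigma_\theta=\sum_kX_k$. The objective in \eqref{eq:select} is linear in $g$, and $Q_h^j\in\operatorname{conv}\cG$. So its value at $\tQ_h^j-Q_h^j$ is nonpositive, that is,
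\[
 \sum_{(\theta,\omega,y)}\frac{\chi_j^\theta(\omega)}{|I|}\,y\,\Delta_h^j(x_h)\le0,
\]
where the sum is over step $h$ records from blocks before $j$. Summing over $h$ and $j$ and multiplying by $L$ gives
\begin{equation}\label{eq:emp}
 \sum_\theta\widehat\Sigma_\theta\le0 .
\end{equation}

\emph{The variance is bounded by the potential.} Let $R_i(\omega)$ be the value of $R$ at the probe obtained from $\omega$ by changing the deadline to $i$. Then $F_i=\one\{e>i\}(R-R_i)$. The deadline is independent of the rest of the probe and equals each $i\in I$ with probability at least $1/(2|I|)$. Hence $\sum_i\|R_i\|_\mu^2\le2|I|\,\|R\|_\mu^2$, and
\begin{equation}\label{eq:var}
 \sum_{i\in I}\|F_i\|_\mu^2\le\sum_{i\in I}\big(2\|R\|_\mu^2+2\|R_i\|_\mu^2\big)\le6|I|\,\|R\|_\mu^2 .
\end{equation}

\emph{Concentration.} The function $F_i$ depends on later choices of the algorithm, so we sum over all possible choices. Condition on the history up to and including the computation of $\rho^\theta$. Fix a candidate $z$ for the sequence $(\tQ_h^j)_{j\in I,h\in[H]}$; there are at most $(2d)^{H|I|}$ candidates. The policies and restrictions depend only on the proxies, and the costs and the positions of the blocks are fixed in advance. Thus $z$ determines $\pi^j$, $\chi_j$, $\Delta^j$ and $F_j$ for all $j\in I$.

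Define $X_k$ using the functions $F_i$ determined by $z$, and suppose that the choices made before episode $k$ of block $i$ agree with $z$. The episode produces a record whose probe has sub-probability law $p_\theta\chi_i\mu$. Given the probe, $2\sigma Y$ has mean $\adv_h^iQ_h^{k,\pi^i}(x_h)$. So the conditional moments of $X_k$ satisfy
\[
 m_k:=\E_k[X_k]=\frac wJ\Big\langle\chi_i\adv^i\Big(\tQ^i-\frac{Q^{k,\pi^i}}{BH}\Big),F_i\Big\rangle_\mu,\qquad
 \E_k[X_k^2]\le v_k:=\frac{16Lw}{J|I|}\|F_i\|_\mu^2 .
\]
Also $|X_k|\le16L$, because $|F_i|\le4|I|$. Summing over episodes, $\sum_km_k=\Sigma_\theta$, and $\sum_kv_k\le96Lw\|R\|_\mu^2$ by \eqref{eq:var}.

Let $\lambda=1/(384L)$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, we have $\E_k\exp\big(\lambda(m_k-X_k)-\lambda^2v_k\big)\le1$. The running product of these exponentials, set to zero as soon as the algorithm's choices depart from $z$, is therefore a nonnegative supermartingale. We bound its final expectation by one and sum over $z$ to get
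\[
 \E\exp\Big(\lambda\big(\Sigma_\theta-\widehat\Sigma_\theta-\tfrac14w\|R\|_\mu^2\big)\Big)\le(2d)^{H|I|}.
\]
By Jensen's inequality,
\[
 \E\big[\Sigma_\theta-\widehat\Sigma_\theta\big]\le\tfrac14\E\big[w\|R\|_\mu^2\big]+384LH|I|\log(2d).
\]
Now sum \eqref{eq:expand} over threads, and use \eqref{eq:emp} and $\sum_\theta|I|=LJ$:
\[
 \E[\Phi]\le16LJ+\tfrac12\E[\Phi]+768L^2HJ\log(2d).
\]
As $\Phi$ is bounded, rearranging proves the lemma.
\end{proof}

\subsection{OMD and error terms}

\begin{proof}[Proof of Lemma~\ref{lem:omd}]
Fix a trajectory. By \eqref{eq:ogd}, $G_h^J(x_h)\ge-2\sqrt{AJ}$ for every $h$. If $\Gamma^\star>\sqrt J$, then $G_h^j(x_h)>\Gamma^\star/2$ for some $h$ and $j$, and for this $h$ we get $G_h^J(x_h)\ge\Gamma^\star/2-2\sqrt{AJ}$. In either case $\sum_hG_h^J(x_h)\ge\Gamma^\star/2-3H\sqrt{AJ}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
Fix the run and a level $\Gamma$, and let $P_\Gamma$ be the probability under $\pi^\star$ that $\Gamma^\star=\Gamma$. Apply Lemma~\ref{lem:stable} to $Z^{\Gamma,1}\supseteq\dots\supseteq Z^{\Gamma,J}$. After removing at most $2\sqrt J$ blocks from its ends, each interval of the partition is a disjoint union of at most $2\log_2J$ dyadic intervals of length at least $\sqrt J$. In total we get at most $N$ dyadic intervals and at most $N\sqrt J$ removed blocks. On the event $\Gamma^\star=\Gamma$, the removed blocks contribute at most $4HN\sqrt JP_\Gamma$ to $\tErr$.

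Let $I$ be one of the dyadic intervals, let $\theta=(\Gamma,I)$, and let $Z$ be the restriction of level $\Gamma$ in the last block of $I$. By Lemma~\ref{lem:stable}, $\rho^\theta$ is a $(3C,\sqrt J/|I|)$-cover for $Z$. Fix $h$ and set
\[
 E=\sum_{j\in I}\Delta_h^j,\qquad u=\frac{\Gamma}{2HN},\qquad f(s)=\max_a\,\one_{Z_h}(s,a)\big(|E(s,a)|-u\big)_+\in[0,4|I|].
\]
A trajectory with $\Gamma^\star=\Gamma$ stays in $Z$. Therefore
\[
 \E_{\pi^\star}\big[\one\{\Gamma^\star=\Gamma\}E(x_h)\big]\le uP_\Gamma+d_h^{\pi^\star,Z}(f)\le uP_\Gamma+3C\,d_h^{\rho^\theta,Z}(f)+12C\sqrt J .
\]
Next, $f(s)\le\frac1{4u}\sum_a\one_{Z_h}(s,a)E(s,a)^2$. A step $h$ probe that stays in $Z$ and has the last deadline is alive throughout $I$, so it has $R^\theta(\omega)=E(x_h)$. Accounting for the probabilities of the step, the deadline and the last action,
\[
 d_h^{\rho^\theta,Z}(f)\le\frac{2AH}{4u}\|R^\theta\|_{\mu_\theta}^2=\frac{AH^2N}{\sqrt J}\,w_\theta\|R^\theta\|_{\mu_\theta}^2 .
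\]
Sum over $h$, over the at most $N$ intervals, and over the at most $L$ levels. The terms $uP_\Gamma$ add up to at most $\frac12\E_{\pi^\star}[\Gamma^\star]$. Each thread occurs at most once for each $h$, so the terms involving $R^\theta$ add up to at most $3ACH^3N\Phi/\sqrt J$. The rest is at most $(12CHLN+4HN)\sqrt J$.
\end{proof}

\subsection{Probing term}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
For a probe $\omega$ and $t\le h$, let $\omega_t=(t,x_1,\dots,x_t,e)$. In block $j$, the proposed action $a_t$ is played with probability $\kappa_t\chi_j^\theta(\omega_t)$, where $\kappa_t=1$ for $t<h$ and $\kappa_h=1/2$. All other actions are fresh draws from $\pi^j$ and have zero expected advantage. By \eqref{eq:pdl},
\[
 \tProbe=\sum_\theta p_\theta\,\E_{\omega\sim\mu_\theta}\sum_{t\le h}\kappa_t\Big(\sum_{j\in I}\chi_j^\theta(\omega_t)\adv_t^j\tQ_t^j(x_t)-R^\theta(\omega_t)\Big).
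\]
If $\omega_t$ is alive exactly in blocks $j_0,\dots,j_1$, the inner sum equals $G_t^{j_1}(x_t)-G_t^{j_0-1}(x_t)$. Being alive in block $j_1$ implies $G_t^{j_1}(x_t)\le\Gamma+2$. With \eqref{eq:ogd}, the inner sum is at most $\Gamma+2+2\sqrt{AJ}\le4\sqrt A\,\Gamma$.

Given $h\ge t$, the law of $\omega_t$ is at most $A$ times the law of a step $t$ probe. So $\E_\omega\sum_{t\le h}|R^\theta(\omega_t)|\le AH\|R^\theta\|_{\mu_\theta}$. Finally, $\sum_\theta p_\theta\Gamma=\sqrt J$. Since $\sum_\theta p_\theta\le1$ and $p_\theta\le w_\theta$, the Cauchy--Schwarz inequality gives $\sum_\theta p_\theta\|R^\theta\|_{\mu_\theta}\le\sqrt\Phi$.
\end{proof}

\section{Policy Cover Proofs}\label{app:cover}

Throughout, let $\psi_0$ consist of the single measure $\delta_{s_1}$, with a one-element index set $S_0$. Then every occupancy measure has the form
\begin{equation}\label{eq:lowdim}
 d_t^{\pi,Z}=\sum_{i\in S_{t-1}}y_i\,\psi_{t-1,i},\qquad y=y_t^{\pi,Z}\in[-1,1]^{S_{t-1}} .
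\end{equation}
For $t>1$, $y_i$ is the expectation of $\phi_i(x_{t-1})$ times the indicator that $x_1,\dots,x_{t-1}$ stay in $Z$.

\subsection{Stability of covers}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
For $t<H$ and $E\subseteq\cX$, define the matrix $M_t(E)$ by
\[
 M_t(E)_{il}=\int\sum_a\one_E(s,a)\,\phi_l(s,a)\,\psi_{t-1,i}(\mathrm ds),\qquad i\in S_{t-1},\ l\in S_t .
\]
It is additive in $E$, and $\|M_t(E)\|_F\le ABr$. Call a matrix $U$ a \emph{test} at step $t$ if $\|U\|_F\le B\sqrt r$ and $\langle M_t(E),U\rangle\ge0$ for all $E$. Let $\kappa=1/(2ACH)$. Call a pair $i<j$ \emph{unstable} at $t$ if some test $U$ satisfies
\[
 \langle M_t(Z_t^i\setminus Z_t^j),U\rangle>\kappa\big(\langle M_t(Z_t^i),U\rangle+1/J\big).
\]
Scan $[J]$ from left to right, and open a new interval at $j$ whenever $(i,j)$ is unstable at some step for some $i$ in the current interval.

\emph{There are few intervals.} The openings caused by step $t$ give unstable pairs $i_1<j_1\le i_2<j_2\le\cdots$ with tests $U_1,U_2,\dots$. Let $z_n=M_t(Z_t^{i_n}\setminus Z_t^{j_n})$. The sets that define $z_{n'}$ for $n'>n$ are disjoint subsets of $Z_t^{i_n}$. Hence
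\[
 \langle z_n,U_n\rangle>\kappa\Big(\sum_{n'>n}\langle z_{n'},U_n\rangle+\frac1J\Big)\ge\kappa\|U_n\|_{\Lambda_n},\qquad
 \Lambda_n=\frac{\mathrm{Id}}{B^2J^2r}+\sum_{n'>n}z_{n'}z_{n'}^\top,
\]
where matrices are treated as vectors of dimension at most $r^2$. It follows that $\|z_n\|_{\Lambda_n^{-1}}>\kappa$. Lemma~\ref{lem:count}, applied in reverse order, bounds the number of such pairs by $O(r^2\kappa^{-2}\log(ABrJ))$. Summing over $t$ gives $N_0$.

\emph{Covers survive within an interval.} Let $i\le j$ be in one interval, and write $Z=Z^i$ and $Z'=Z^j$. Fix $h$ and $f:\cS\to[0,1]$, and let $v^\star=\sup_\pi d_h^{\pi,Z}(f)$. For a Markov policy $\pi$ and $t<h$, the function
\[
 q_t(x)=\E_\pi\big[f(s_h)\one\{x_{t'}\in Z_{t'}\text{ for }t<t'<h\}\,\big|\,x_t=x\big]
\]
is nonnegative and equals $\phi^\top v$ for some $v$ supported on $S_t$ with $\|v\|_1\le B$. With $y$ as in \eqref{eq:lowdim}, the matrix $U_t=yv^\top$ satisfies
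\[
 \langle M_t(E),U_t\rangle=\int\sum_a\one_E(s,a)\,q_t(s,a)\,d_t^{\pi,Z}(\mathrm ds),
\]
so it is a test. For $E=Z_t$, this quantity is $A$ times the value $d_h^{\pi',Z}(f)$ of the policy $\pi'$ that acts uniformly at step $t$ and follows $\pi$ elsewhere. It is thus at most $Av^\star$.

A trajectory that stays in $Z$ but not in $Z'$ before step $h$ visits $Z_t\setminus Z'_t$ for some $t<h$. Since the pair $(i,j)$ is not unstable,
\[
 d_h^{\pi,Z}(f)-d_h^{\pi,Z'}(f)\le\sum_{t<h}\langle M_t(Z_t\setminus Z_t'),U_t\rangle\le\kappa H\Big(Av^\star+\frac1J\Big)\le\frac{v^\star+\zeta}{2C}.
\]
By averaging, this also holds for mixtures. If $\rho$ is a $(C,\zeta)$-cover for $Z$, we obtain
\[
 v^\star\le C\big(d_h^{\rho,Z'}(f)+\zeta\big)+(v^\star+\zeta)/2 .
\]
So $v^\star\le3C(d_h^{\rho,Z'}(f)+\zeta)$. As $d_h^{\pi,Z'}(f)\le v^\star$ for every $\pi$, the proof is complete.
\end{proof}

\subsection{Construction of covers}

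Fix $Z$, adopt the termination convention of Section~\ref{sec:cover}, and omit $Z$ from the notation. Under this convention it is still true that $\E[f(s_{t+1})|x_t]=\phi(x_t)^\top\int f\,\mathrm d\psi_t$. The bonus $b$ vanishes after termination, since $\varphi=0$ there.

\paragraph{Parameters.}
Let $\iota=\log(2ABHrJ)$ and let $c$ be a large absolute constant. Algorithm~\ref{alg:refine} uses
\begin{gather*}
 D_0=\lceil cr\iota\rceil,\qquad D=\lceil cD_0\iota\rceil,\qquad T=8HD,\\
 \bar C=700\,C'A^2H^4TD,\qquad\tau=\zeta/\zeta',\qquad\varepsilon^2=\frac{\zeta\tau}{36AB^2\bar CD}.
\end{gather*}
We will need
\begin{equation}\label{eq:logs}
 D_0\ge3r\log\Big(1+\frac{D_0B^2}{\varepsilon^2}\Big),\qquad
 D\ge D_0\log_2\Big(1+\frac{(m+T+1)D_0B^4}{\zeta^2}\Big).
\end{equation}
In both calls made by \textsc{Cover}, the arguments of these logarithms are at most a fixed power of $2cABHrJ$. The logarithms are thus $O(\iota+\log c)$, and \eqref{eq:logs} holds for large $c$.

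Let $\beta$ be the quantity in Lemma~\ref{lem:lasso} for $\delta=1/(8(d+H))$. We take the least $n\ge3$ such that, for all $p\ge0$,
\begin{equation}\label{eq:n}
 \frac{2\beta}{\sqrt n}\le\varepsilon^2,\qquad
 B^2\sqrt{\frac{2\log(16d^2)}n}\le\varepsilon^2,\qquad
 \beta\Big(\sqrt{\frac pn}+\frac1n\Big)\le\frac{(p+\zeta)^2}{4A\bar CH^2}.
\end{equation}
Since $\sqrt{p\zeta^3}\le(p+\zeta)^2$, for $C'\le\poly$ we have
\begin{equation}\label{eq:nsize}
 n\le\poly\cdot\max\{\zeta^{-3},(\zeta\tau)^{-2}\}.
\end{equation}

\paragraph{Progress in one round.}
Consider a round with mixture $\rho$. Write $\rho_t=d_t^\rho$, and let $\nu_t$ be the law of $x_t$ under $\rho|_t$. The list has at most $T$ entries, and the definition of $\mix$ gives
\begin{equation}\label{eq:mix}
 d_t^{\rho|_h}\le H\rho_t,\qquad d_t^\pi\le TH\rho_t\quad\text{for all }\pi\in\Pi\text{ and all }h,t .
\end{equation}
Call the round \emph{good} if $\rho$ is a $(\bar C,H\zeta)$-cover. Say that the appended policy $\pi^+$ \emph{makes progress} at $h$ if its vector $y_h^{\pi^+}$ from \eqref{eq:lowdim} is $(\zeta/B)^2$-new with respect to $(y_h^\pi)_{\pi\in\Pi}$. If it does not, then \eqref{eq:notnew} below, with $v=\int f\,\mathrm d\psi_{h-1}$, gives
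\begin{equation}\label{eq:noprogress}
 d_h^{\pi^+}(f)\le\zeta+\sum_{\pi\in\Pi}d_h^\pi(f)\le\zeta+TH\rho_h(f)\qquad\text{for all }f:\cS\to[0,1].
\end{equation}

\begin{lemma}\label{lem:round}
Suppose that $\rho'$ is a $(C',\zeta')$-cover with $C'\ge1$. Conditionally on the past, a round that is not good makes progress at some step with probability at least $1/2$.
\end{lemma}

\begin{proof}
\emph{Step 1: a witness.} Some Markov policy $\pi$ violates the $(\bar C,H\zeta)$-cover condition. We truncate its occupancy measures. Let $\bar d_1=\delta_{s_1}$. Given $\bar d_{t-1}$, let $d_t^+$ be its image under one step of $\pi$. Let $E_t$ be the set on which the density of $d_t^+$ exceeds $\bar C$ times that of $\rho_t$, both taken with respect to $d_t^++\rho_t$. Let $\bar d_t$ be the restriction of $d_t^+$ to the complement of $E_t$. Then
\[
 \bar d_t\le\bar C\rho_t,\qquad\bar d_t\le d_t^\pi,\qquad a_t:=d_t^+(E_t)\ge\bar C\rho_t(E_t).
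\]
The measure $d_t^\pi-\bar d_t$ has mass at most $\sum_{t'\le t}a_{t'}$. So if all $a_t$ were at most $\bar C\zeta$, the cover condition would hold for $\pi$. Hence $a_t>\bar C\zeta$ for some $t$. We have $t\ge3$, because $d_t^\pi\le AH\rho_t$ for $t\le2$.

Set $h=t-2$ and $f=\frac{\bar C\zeta}{Ha_t}\one_{E_t}$, which takes values in $[0,1]$. Let $g(x)$ be the expectation of $f(s_{h+2})$ given $x_h=x$ and a uniform action $a_{h+1}$. Let $\bar\nu$ be the measure on pairs obtained from $\bar d_h$ and $\pi_h$, so that $\bar\nu\le A\bar C\nu_h$. By \eqref{eq:mix}, and since replacing one action by a uniform one loses at most a factor $A$,
\begin{equation}\label{eq:witness}
 \nu_h(g)\le H\rho_t(f)\le\zeta,\qquad\bar\nu(g)\ge\frac{d_t^+(f)}A=\frac{\bar C\zeta}{AH}.
\end{equation}
The function $g$ does not depend on the data of this round. We now analyze iteration $h$ of the round on four events, each of which fails with probability at most $1/8$.

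\emph{Step 2: the learned features represent $g$.} Let $g_i(x)=\E[\phi_i(x_{h+1})|x_h=x]$, with $a_{h+1}$ uniform. Each $g_i$ is a linear function supported on $S_h$ whose coefficients have $\ell_1$ norm at most $B$. Moreover $g=\sum_iv_ig_i$, where $v=\int f\,\mathrm d\psi_{h+1}$ and $\|v\|_1\le B$.

The first event is that all Lasso fits of this iteration, of which there are at most $d+H$, obey Lemma~\ref{lem:lasso}. It gives $\|\hat g_i-g_i\|_{\nu_h}\le\varepsilon$ for all $i$. The second event is that the empirical second moment matrix of $\phi(x_h)$ is within $\varepsilon^2/B^2$ of its mean in every entry; its probability is bounded by Hoeffding's inequality and \eqref{eq:n}. On this event, the empirical and true squared norms of $\phi^\top u$ differ by at most $\|u\|_1^2\varepsilon^2/B^2$.

In the empirical norm, each $\hat g_i$ is therefore within squared distance $5\varepsilon^2$ of a fixed $r$-dimensional space. If $D_0+1$ functions were kept, Lemma~\ref{lem:count} would give $(D_0+1)(\log2-\frac14)\le r\log(1+D_0B^2/\varepsilon^2)$, contrary to \eqref{eq:logs}. So $\varphi$ has dimension at most $D_0$, and $\|\varphi\|_2^2\le D_0B^2$.

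By \eqref{eq:span}, every $\hat g_i$ equals $\alpha_i^\top\varphi+u_i$, where $\|\alpha_i\|_2\le1$ and $u_i$ has empirical squared norm at most $20\varepsilon^2$. The coefficients of $u_i$ have $\ell_1$ norm at most $2B\sqrt D$, so $\|u_i\|_{\nu_h}^2\le24D\varepsilon^2$. Put $\alpha=\sum_iv_i\alpha_i$ and $\hat g=\alpha^\top\varphi$. Then
\begin{equation}\label{eq:ghat}
 \|\alpha\|_2\le B,\qquad\|g-\hat g\|_{\nu_h}^2\le36B^2D\varepsilon^2=\frac{\zeta\tau}{A\bar C}.
\end{equation}

\emph{Step 3: the bonus is small under $\nu_h$ and dominates the large values of $g$.} For a fresh $x\sim\nu_h$, the probability that $W(x)>l$ is at most the probability that $\varphi(x^{l+1})$ is new with respect to its predecessors. By Lemma~\ref{lem:count} and \eqref{eq:logs}, at most $D$ of the $m$ samples are new. Hence $\E[\nu_h(b)]\le D/m\le D\zeta$. The third event, by Markov's inequality, is
\begin{equation}\label{eq:bsmall}
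 \nu_h(b)\le8D\zeta .
\end{equation}

Let $\xi=g+(g-\hat g)^2/\tau$. It is nonnegative, and $\nu_h(\xi)\le2\zeta$. The fourth event is that $\sum_{i\le l}\xi(x^i)\le16\zeta l$ for all $l\le m$. Its probability is bounded by Doob's maximal inequality for the reverse martingale of sample means.

If $W(x)<m$, then \eqref{eq:notnew}, the bound $\sqrt u\le\tau+u/\tau$ and $m\zeta\le2$ give
\[
 |\hat g(x)|\le\zeta+\Big(\sum_{i\le W(x)}\hat g(x^i)^2\Big)^{1/2}\le\zeta+\tau+\sum_{i\le W(x)}\xi(x^i)\le2\tau+32\,b(x).
\]
If $W(x)=m$, then $g(x)\le1=b(x)$. In both cases $(g-3\tau)_+\le32b+(g-\hat g)^2/\tau$. With \eqref{eq:ghat} and $\bar\nu\le A\bar C\nu_h$, this yields
\begin{equation}\label{eq:high}
 \bar\nu\big((g-3\tau)_+\big)\le32\,\bar\nu(b)+\zeta .
\end{equation}

The small values of $g$ are handled by the input cover. Apply its guarantee to the function $f'(s)=\max_a\min\{g(s,a),3\tau\}$, rescaled to $[0,1]$. By \eqref{eq:mix} and \eqref{eq:witness},
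\begin{equation}\label{eq:low}
 \bar\nu(\min\{g,3\tau\})\le d_h^\pi(f')\le C'\big(d_h^{\rho'}(f')+3\tau\zeta'\big)\le4C'AHT\zeta .
\end{equation}

\emph{Step 4: planning.} For $t<h$, let $q_t(x)$ be the expectation of $b(x_h)$ when $x_t=x$ and $\hat\pi$ is followed afterwards. Let $q_h=b$, and let $V_t(s)=q_t(s,\hat\pi_t(s))\in[0,1]$. For $t<h$, the function $q_t$ is linear with $\ell_1$ norm at most $B$. Let $p$ be the largest expectation of $b(x_h)$ under any of the policies $\pi^{h,t}$, $0\le t<h$. Every regression target has second moment at most $p$. So on the first event, \eqref{eq:n} gives
\[
 \|\hat q_t-q_t\|_{\nu_t}\le\frac{p+\zeta}{2H\sqrt{A\bar C}} .
\]
Since $V_{t+1}\ge0$, $\hat\pi_t$ maximizes $\hat q_t$, and $\bar d_t\le\bar C\rho_t$,
\[
 \bar d_{t+1}(V_{t+1})\le d_{t+1}^+(V_{t+1})\le\bar d_t(V_t)+2\,\bar d_t\big(\max_a|\hat q_t-q_t|\big)
 \le\bar d_t(V_t)+2\sqrt{A\bar C}\,\|\hat q_t-q_t\|_{\nu_t}.
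\]
Summing over $t<h$ and using $\bar d_1(V_1)\le p$, we get $\bar\nu(b)\le\bar d_h(V_h)\le2p+\zeta$.

\emph{Step 5: conclusion.} Suppose that all four events hold and $\pi^+$ makes no progress at $h$. Each $\pi^{h,t}$ has weight at least $1/H^2$ in $\pi^+$. By \eqref{eq:noprogress} and \eqref{eq:bsmall},
\[
 p\le H^2d_h^{\pi^+}\big(\max_ab\big)\le H^2\big(\zeta+THA\,\nu_h(b)\big)\le9AH^3TD\zeta .
\]
Adding \eqref{eq:high} and \eqref{eq:low} gives $\bar\nu(g)\le613\,C'AH^3TD\zeta$. But \eqref{eq:witness} says that $\bar\nu(g)\ge700\,C'AH^3TD\zeta$. This contradiction shows that progress is made whenever the four events hold.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
For $H\le2$ the uniform policy is an $(A,\zeta)$-cover, so let $H\ge3$. Consider one call to Algorithm~\ref{alg:refine} with a valid input. By Lemma~\ref{lem:count} and \eqref{eq:logs}, progress at a given step occurs at most $D$ times. So at most $HD=T/8$ rounds make progress. By Lemma~\ref{lem:round} and the Azuma--Hoeffding inequality, the probability that none of the $T$ rounds is good is at most $\exp(-2(3/8)^2T)\le J^{-2}/2$.

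The mixture of any round is dominated by $T+1$ times the returned mixture. So if some round is good, the output is a $(2T\bar C,\zeta)$-cover. One call thus multiplies the cover constant by $1400A^2H^4T^2D$, and two calls give $C=(1400A^2H^4T^2D)^2$.

The first call has target $\sqrt\zeta$ and $\tau=\sqrt\zeta$, so \eqref{eq:nsize} gives $n\le\poly\cdot\zeta^{-2}$. The second has target $\zeta$ and $\tau=\sqrt\zeta$, so $n\le\poly\cdot\zeta^{-3}$. Each call uses a predetermined number of episodes, at most $TH(Hn+m)$.
\end{proof}

\section{Additional Lemmas}

Suppose that $z$ is not $\lambda$-new with respect to $z_1,\dots,z_l$. The Cauchy--Schwarz inequality gives, for every $v$,
\begin{equation}\label{eq:notnew}
 |\langle z,v\rangle|\le\|v\|_\Lambda\le\sqrt\lambda\,\|v\|_2+\Big(\sum_{i\le l}\langle z_i,v\rangle^2\Big)^{1/2}.
\end{equation}
Expanding $z=\Lambda(\Lambda^{-1}z)$ also gives
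\begin{equation}\label{eq:span}
 z=\sum_{i\le l}\alpha_iz_i+u\qquad\text{with }\|\alpha\|_2\le1\text{ and }\|u\|_2^2\le\lambda .
\end{equation}

The next lemma is the usual elliptical potential bound, for vectors that lie near a subspace.

\begin{lemma}\label{lem:count}
Let $z_1,\dots,z_m$ have norm at most $Y$, and let each be within distance $\varepsilon$ of a fixed subspace of dimension at most $r$. With $\Lambda_i=\lambda\,\mathrm{Id}+\sum_{l<i}z_lz_l^\top$,
\[
 \sum_{i=1}^m\log\big(1+\|z_i\|_{\Lambda_i^{-1}}^2\big)\le r\log\big(1+mY^2/\lambda\big)+m\varepsilon^2/\lambda .
\]
\end{lemma}
\begin{proof}
The left side equals $\log\det(\mathrm{Id}+\lambda^{-1}\sum_iz_iz_i^\top)$. The top $r$ eigenvalues of $\sum_iz_iz_i^\top$ are at most $mY^2$ each, and the others sum to at most $m\varepsilon^2$.
\end{proof}

The last lemma is Theorem~1 of \citet{srebro2010}, specialized to the squared loss and the class $\{\phi^\top v:\|v\|_1\le B\}$, whose Rademacher complexity is at most $B\sqrt{2\log(2d)/n}$.

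\begin{lemma}[\citealp{srebro2010}]\label{lem:lasso}
Let $x\sim\nu$ and $|y|\le1$, with $\E[y|x]=g(x)=\phi(x)^\top v$ for some $\|v\|_1\le B$. With probability at least $1-\delta$, the Lasso fit $\hat g$ on $n\ge3$ independent copies of $(x,y)$ satisfies
\[
 \|\hat g-g\|_\nu^2\le\beta\Big(\sqrt{\frac{\E[y^2]}n}+\frac1n\Big),\qquad\beta=c_0B^2\log^3(n)\log(2d/\delta),
\]
where $c_0$ is an absolute constant.
\end{lemma}

\end{document}
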